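\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}

\begin{document}

\title{An Elementary Regret Analysis for Decentralized Heterogeneous Multi-Player Bandits with Non-Zero Rewards on Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the multi-player bandit model of Magesh and Veeravalli, in which the reward of a player depends on the player, the arm, and the number of players sharing the arm. Their main theorem bounds the regret of a decentralized policy by $O(\log^{1+\delta}T)$. Its proof uses perturbed Markov processes, resistance trees, mixing times and a Chernoff bound for Markov chains. We give a short counting proof whose only outside ingredient is Hoeffding's inequality. The theorem needs one correction: on a three-player instance, the policy as printed has linear regret for all sufficiently small values of its perturbation parameter. We repair this by adding one step to the policy, and prove the bound in the original model, for every $0<\delta<1$.
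\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} a stochastic multi-armed bandit (MAB), a player repeatedly pulls one of several arms whose reward distributions are unknown. A policy is judged by its regret, the reward it loses over $T$ time units by not knowing the best choice from the start.

\subsection{Multi-player bandits with shared arms}
When several players use the same arms, the best choice is an assignment of players to arms. The motivating example is spectrum access. There, a channel has different quality for different users, and users who share a channel obtain lower rates that need not be zero. In a decentralized system, each player must find its part of the best assignment from its own rewards.

Magesh and Veeravalli \cite{mv} proposed a policy for this setting with a regret bound of $O(\log^{1+\delta}T)$. The players estimate their mean rewards, run the content/discontent dynamics of Marden, Young and Pao \cite{myp} on the estimates, and exploit the arms on which they were most often content.

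\subsection{Previous related work}
The proof in \cite{mv}, the only one we know of, follows the analysis by Bistritz and Leshem \cite{got} of the model with zero rewards on collisions. It treats the dynamics as a regular perturbed Markov process, lists the recurrence classes, and finds the stochastically stable state through the resistance trees of \cite{young,myp}. It then passes to finite time with the mixing-time Chernoff bound of \cite{chung}. The same dynamics are used in \cite{noma}, where players are told how many others share their arm, and they are analyzed through resistance trees as recently as in \cite{shah}.

The theorem of \cite{myp} requires that every proper group of players can influence someone outside it. It was noted in \cite{got} that collisions destroy this property, and there a player with zero utility is never allowed to be content. Menon and Baras \cite{menon} remove the requirement by letting agents exchange single bits. Given a broadcast bit, the dynamics can also be replaced by independent trials \cite{kds}. Another family of policies transmits statistics through deliberate collisions \cite{bkmp,shi}.

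\subsection{Our Contributions}
We prove the regret bound from three observations.
\begin{enumerate}
\item Once anything changes, all players become discontent within $K$ plays with constant probability.
\item To settle on an assignment, every player must win a coin toss, so a union bound controls the visits to each assignment.
\item The final vote pools many epochs. It is therefore enough for each epoch to succeed with a large constant probability, which Markov's inequality provides.
\end{enumerate}
The proof involves no trees, stationary distributions or mixing times. Replacing trees by expected waiting times is an idea we take from \cite{ellison,levine}, though we use no result of those papers. The second observation is a finite-time form of a resistance estimate in \cite{myp}.

The theorem cannot be proved for the policy exactly as printed. Players who are content on an overloaded arm cannot be disturbed by anyone else, contrary to \cite[Lemma~5]{mv}, and Section~\ref{sec:example} shows that this can cause linear regret. We add a step that lets such players detect discontent elsewhere. It sends a bit as in \cite{menon}, by means of collisions as in \cite{bkmp,shi}. The rest of the policy is unchanged. Remark~\ref{rem:check} gives cases in which the step can be omitted.

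\section{System Model}\label{sec:model}
There are $K$ players and $M\ge2$ arms. The players have IDs $1,\dots,K$ and a common clock, and they do not know the horizon $T$. Each sees only its own actions and rewards. As in the protocols of \cite{mv}, a player may stay silent, in which case it earns nothing.

The \emph{load} of an arm is the number of players pulling it. On arm $m$ at load $n$, player $j$ receives a reward in $[0,1]$ with mean $\mu_j(m,n)$, drawn independently of the past. We have $\mu_j(m,n)=0$ for $n>N$, and $K\le MN$. Loads above $K$ never occur, and we set their means to zero as well. For an action profile $\ba\in[M]^K$, let $k(a_j)$ be the load of arm $a_j$, and put
\[
J(\ba)=\sum_{j=1}^K\mu_j(a_j,k(a_j)).
\]
The maximizer $\ba^*$ of $J$ is assumed unique. Let $J_1>J_2$ be the two largest values of $J$. With $\ba_t$ the actions at time $t$, the expected regret is
\[
R(T)=TJ_1-\E\sum_{t=1}^TJ(\ba_t).
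\]

We spell out three conditions that \cite{mv} uses outside the statement of its theorem.
\begin{itemize}
\item All means are below $1$, and $\mu_j(m,1)>0$. This is all we need of the assumption that rewards have support $[0,1]$.
\item For each $j$ and $m$, the non-zero numbers among $\mu_j(m,1),\dots,\mu_j(m,N)$ are distinct. This is the separation $\nu_{\min}>0$ through which \cite[Lemma~3]{mv} identifies the load.\footnote{Every policy needs some such condition. A player whose rewards do not depend on the load learns nothing about the others, although its optimal arm may depend on their means.}
\item The players know $K$ when the first epoch begins. It is either given or found by a start-up protocol of bounded length, which adds a constant to the regret.\footnote{The protocol in \cite{mv} presupposes that $K>N$ and that rewards vanish only at loads above $N$. Under these conditions the following also works. Give one time unit to each $(N+1)$-subset of $[MN]$, in which only the players with IDs in the subset pull arm 1. Each player finds $K$ as the largest ID in any subset for which it pulled and received zero.}
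\end{itemize}

\section{Algorithm}
Algorithms~\ref{alg:main} and~\ref{alg:match} give the policy. Without Step~4 they are the policy of \cite{mv}. The inputs are $\delta,\epsilon\in(0,1)$, $\kappa>MN$ and $T_0,c_2,c_3>0$.

Exploration may follow any fixed schedule with the stated properties, such as the round-robin schedule of \cite{mv}, or one that treats the triples $(j,m,n)$ in turn. We put $\hat\mu_j(m,n)=0$ for $n>\min(N,K)$. Player $j$ \emph{decodes} a block of rewards from arm $m$ as follows. If the sample mean is zero, the result is $0$. Otherwise it is the non-zero estimate $\hat\mu_j(m,n)$ nearest to the sample mean, or $0$ if there is none.

\begin{algorithm}[t]
\caption{Epoch $\ell=1,2,\dots$ of the policy}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Exploration phase:} In at most $KMN\lceil T_0\ell^\delta\rceil$ time units, each player $j$ takes at least $T_0\ell^\delta$ samples of each arm $m$ at each load $n\le\min(N,K)$. Let $\hat\mu_j(m,n)$ be the average of all such samples from epochs $1,\dots,\ell$.
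\STATE \textbf{Matching phase:} Run Algorithm~\ref{alg:match} with $\tau=\tau_\ell=\lceil\sqrt{c_2\ell^\delta}\,\rceil$.
\STATE \textbf{Exploitation phase:} For $\lceil c_32^\ell\rceil$ time units, each player pulls the arm for which it cast the most votes in epochs $\lceil\ell/2\rceil,\dots,\ell$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Matching phase}\label{alg:match}
\begin{algorithmic}
\STATE All players start discontent.
\FOR{play $h=1$ \textbf{to} $\tau$}
\STATE \textbf{1. Action.} A discontent player chooses an arm uniformly. A content player chooses its baseline arm with probability $1-\epsilon^\kappa$, and otherwise \emph{experiments} with a uniformly chosen other arm. Each content player votes for the arm it chose.
\STATE \textbf{2. Utility.} Each player pulls its arm $\tau$ times and decodes the block. The result $u$ is its utility.
\STATE \textbf{3. Mood.} A content player whose arm and utility equal its baseline stays content. Every other player \emph{tosses a coin}. With probability $\epsilon^{1-u}$ it wins and is content; otherwise it is discontent. The current arm and utility become the baseline.
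\STATE \textbf{4. Check (added).} There are $K$ more blocks of length $\tau$. In block $j$, player $j$ and all discontent players pull arm 1, and the others are silent. After the last block, a content player $j$ with baseline utility $0$ turns discontent unless it decoded block $j$ as $\hat\mu_j(1,1)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Result}
\begin{theorem}\label{thm:main}
For every instance of the model in Section~\ref{sec:model} and every $\kappa>MN$, there is an $\epsilon_0>0$ with the following property. For all $\epsilon\le\epsilon_0$, all $0<\delta<1$ and all $T_0,c_2,c_3>0$, Algorithm~\ref{alg:main} has regret $R(T)=O(\log^{1+\delta}T)$.
\end{theorem}

As in \cite{mv}, how small $\epsilon$ must be depends on the instance.

Call a play \emph{good} if all players begin it content and choose $\ba^*$, and \emph{bad} otherwise. An epoch \emph{fails} if more than a quarter of its plays are bad. It is \emph{accurate} if all its estimates have error less than $\gamma$, a constant fixed in Section~\ref{sec:explore}. The proof uses Lemma~\ref{lem:explore} and Theorem~\ref{thm:match} below, which say that late epochs are rarely inaccurate and that accurate ones rarely fail.

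\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $\ell$ be large, and consider the $n\ge\ell/2$ epochs $i=\lceil\ell/2\rceil,\dots,\ell$. Since $\tau_\ell/2\le\tau_i\le\tau_\ell$, they contain $S\ge n\tau_\ell/2$ plays in total. If fewer than $n/8$ of them fail, the number of bad plays is less than
\[
S/4+n\tau_\ell/8\le S/2 .
\]
Every player $j$ has then cast a strict majority of its votes for $a_j^*$, and the exploitation phase of epoch $\ell$ has no regret. So that phase has regret only if one of two events occurs.
\begin{enumerate}
\item One of the $n$ epochs is inaccurate. By Lemma~\ref{lem:explore}, this has probability at most
\[
2KMN\ell\,e^{-\gamma^2T_0(\ell/2)^{1+\delta}}\le4^{-\ell}.
\]
\item At least $n/8$ of them are accurate and fail. Take $\epsilon_0$ from Theorem~\ref{thm:match} with $\eta=2^{-40}$. By successive conditioning, any $r$ given epochs are all accurate and fail with probability at most $\eta^r$. The event therefore has probability at most
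\[
2^n\eta^{n/8}=2^{-4n}\le4^{-\ell}.
\]
\end{enumerate}
One time unit contributes at most $K$ to the regret. Hence all exploitation phases together contribute at most
\[
O(1)+\sum_{\ell\ge1}2K\lceil c_32^\ell\rceil4^{-\ell}=O(1).
\]
Only $L=O(\log T)$ epochs begin by time $T$, and the other two phases of epoch $\ell$ last $O(\ell^\delta)$ time units. They contribute $O(L^{1+\delta})=O(\log^{1+\delta}T)$.
\end{IEEEproof}

\section{Exploration Phase}\label{sec:explore}
Let $\nu$ be the least distance between two distinct elements of any one of the sets $\{0,1\}\cup\{\mu_j(m,n):n\ge1\}$, and put
\[
g=\frac{J_1-J_2}{2},\qquad \gamma=\min\Big\{\frac{\nu}{4},\frac{g}{2K}\Big\}.
\]
The estimates of an epoch define utilities and their sum,
\[
u_j(\ba)=\hat\mu_j(a_j,k(a_j)),\qquad U(\ba)=\sum_{j=1}^Ku_j(\ba).
\]

\begin{lemma}\label{lem:explore}
Epoch $\ell$ is inaccurate with probability at most $2KMNe^{-\gamma^2T_0\ell^{1+\delta}}$. In an accurate epoch, almost surely:
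\begin{enumerate}
\item[(a)] all utilities are at most $1-\gamma$, and $U(\ba)\le U(\ba^*)-g$ for $\ba\ne\ba^*$;
\item[(b)] $\hat\mu_j(m,n)>0$ exactly when $\mu_j(m,n)>0$, and then $\hat\mu_j(m,n)\ne\hat\mu_j(m,n')$ for all $n'\ne n$;
\item[(c)] a block on arm $m$ at load $n$ whose sample mean is within $\gamma$ of $\mu_j(m,n)$ is decoded by $j$ as $\hat\mu_j(m,n)$.
\end{enumerate}
\end{lemma}
The routine proof is in Appendix~\ref{app:explore}.

\section{Matching Phase}

\subsection{Description of the Ideal Dynamics}
Fix accurate estimates. The \emph{ideal dynamics} are those of Algorithm~\ref{alg:match}, continued indefinitely, with every block decoded correctly. In Step~2, player $j$ then obtains $u_j(\ba)$. By Lemma~\ref{lem:explore}(b), Step~4 does nothing if all players are content, and otherwise makes all players with zero utility discontent.

The last action profile and the moods form a Markov chain. Discontent players do not use their baselines, so we merge the states in which everyone is discontent into one state $D$, where the chain starts. We write $z(\ba)$ for the state in which everyone is content and the last profile is $\ba$, and call such states \emph{settled}.

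A play is \emph{idle} if it starts in a settled state and nobody experiments. An idle play changes nothing. All other plays are \emph{active}. In every settled state, the next play is active with the same probability
\[
q=1-(1-\epsilon^\kappa)^K\le K\epsilon^\kappa .
\]
Let $Y_n$ be the state after the $n$-th active play, and let
\[
\sigma=\min\{n\ge1:Y_n=D\}.
\]

\subsection{Analysis of the Matching Phase}
\begin{theorem}\label{thm:match}
For every $\eta>0$ there is an $\epsilon_0>0$, depending only on $\eta$, $\kappa$ and the instance, with the following property. For each $\epsilon\le\epsilon_0$ and all large enough $\ell$, epoch $\ell$ fails with probability at most $\eta$, conditionally on any history up to its matching phase for which it is accurate.
\end{theorem}

We need two lemmas on the ideal dynamics.

\begin{lemma}\label{lem:return}
Let $\epsilon^\gamma\le1/2$ and $\rho=(2M)^{-K^2}$. Then $P(\sigma>sK)\le(1-\rho)^s$ for $s=0,1,2,\dots$
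\end{lemma}
\begin{IEEEproof}
It suffices to show that each active play, with probability at least $(2M)^{-K}$, ends in $D$ or increases the number of discontent players. Indeed, $D$ is then reached from any state within $K$ active plays with probability at least $\rho$.

Whatever the actions, all coins are lost with probability at least $2^{-K}$, by Lemma~\ref{lem:explore}(a). This proves the claim in state $D$. It also proves it in a settled state, since an experimenter tosses a coin.

In any other state, pick a discontent player $i$ and a content player $j$. With probability at least $M^{-K}$, all players except $i$ repeat their last action, while $i$ leaves the arm of $j$ if it was there and joins it if it was not. The load of that arm then changes by one. By Step~4 the baseline utility of $j$ is non-zero, so its utility changes, by Lemma~\ref{lem:explore}(b). Thus $j$ tosses a coin, and if all coins are lost, the number of discontent players increases.
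\end{IEEEproof}

\begin{lemma}\label{lem:coins}
For all $\ba$ and $n\ge1$,
\[
P\big(Y_n=z(\ba)\big)\le n^K\epsilon^{K-U(\ba)}.
\]
\end{lemma}
\begin{IEEEproof}
Take independent variables $\xi_{t,j}$, uniform on $[0,1]$. If player $j$ tosses a coin in the $t$-th active play with utility $u$, let it win when $\xi_{t,j}\le\epsilon^{1-u}$. Suppose $Y_n=z(\ba)$. Every player $j$ started discontent and is now content, so it has tossed a coin and won its latest toss. Its utility has not changed since that toss. Hence
\[
\min_{t\le n}\xi_{t,j}\le\epsilon^{1-u_j(\ba)}\quad\text{for every }j.
\]
These $K$ events are independent, and the $j$-th has probability at most $n\epsilon^{1-u_j(\ba)}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:match}]
Assume $\epsilon^\gamma\le1/2$ and $\tau=\tau_\ell\ge1/q$. Put $w=\epsilon^{K-U(\ba^*)}\ge\epsilon^K$. Cut the ideal dynamics into \emph{excursions}, beginning a new one at each play that starts in $D$.

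\emph{1) Bad plays in one excursion.} Let $V$ be the expected number of $n<\sigma$ for which $Y_n$ is a settled state other than $z(\ba^*)$. Put $H=K\lceil\rho^{-1}\kappa\ln(1/\epsilon)\rceil$. We use Lemmas~\ref{lem:coins} and~\ref{lem:explore}(a) for $n\le H$, and Lemma~\ref{lem:return} for $n>H$, to get
\begin{align*}
V&\le M^KH^{K+1}\epsilon^gw+\sum_{n>H}P(\sigma>n)\\
 &\le M^KH^{K+1}\epsilon^gw+K\epsilon^\kappa/\rho .
\end{align*}
A bad play is either active, or idle in a state other than $z(\ba^*)$. A run of idle plays has mean length at most $1/q$. So the expected number $B$ of bad plays in an excursion is at most $\E\sigma+V/q$, where $\E\sigma\le K/\rho$ by Lemma~\ref{lem:return}. Therefore
\begin{equation}\label{eq:beta}
\frac{qB}{w}\le\beta(\epsilon):=\frac{2K^2}{\rho}\,\epsilon^{\kappa-K}+M^KH^{K+1}\epsilon^g .
\end{equation}
The function $\beta$ does not depend on the estimates. It tends to $0$ with $\epsilon$, because $\kappa>K$ and $H=O(\ln(1/\epsilon))$.

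\emph{2) The number of excursions.} Let $d$ be the expected number of excursions that begin in the first $\tau$ plays. The first play of an excursion leads to $z(\ba^*)$ with probability $M^{-K}w$. Between any two such moves there is an active play that starts in $z(\ba^*)$, and the first $\tau$ plays contain on average at most $q\tau$ of those. Hence
\begin{equation}\label{eq:count}
d\,M^{-K}w\le1+q\tau\le2q\tau .
\end{equation}
By the Markov property, the expected number of bad plays among the first $\tau$ is at most $dB$. By \eqref{eq:beta} and \eqref{eq:count}, $dB\le2M^K\beta(\epsilon)\tau$. Markov's inequality shows that more than $\tau/4$ of them are bad with probability at most $8M^K\beta(\epsilon)$.

\emph{3) Decoding errors.} Run the actual and the ideal dynamics with the same private random numbers. They agree until a block is decoded wrongly. The phase has at most $2K\tau$ decodings. By Lemma~\ref{lem:explore}(c) and Hoeffding's inequality \eqref{eq:hoeffding}, each is wrong with probability at most $2e^{-2\gamma^2\tau}$. So the epoch fails with probability at most
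\[
8M^K\beta(\epsilon)+4K\tau_\ell\,e^{-2\gamma^2\tau_\ell}.
\]
The first term is at most $\eta/2$ for all small $\epsilon$, and the second is at most $\eta/2$ for all large $\ell$.
\end{IEEEproof}

\begin{remark}\label{rem:check}
Step~4 was needed in one sentence of the proof of Lemma~\ref{lem:return}, to ensure that a change of load changes a content player's utility. The same proof therefore gives Theorem~\ref{thm:main} without Step~4 in two cases.
\begin{itemize}
\item Suppose $K\le N+1$ and the means are positive at all loads up to $\min(N,K)$. Then every change of load changes the utility, and the policy of \cite{mv} works as printed.
\item Suppose every player has a positive mean under $\ba^*$. Then it suffices to declare every coin tossed at zero utility lost, as in \cite{got}. This preserves Lemma~\ref{lem:coins} and the probability $M^{-K}w$ in \eqref{eq:count}.
\end{itemize}
Step~4 also covers instances in which it is optimal to overload an arm.
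\end{remark}

\section{A Counterexample for the Printed Policy}\label{sec:example}
This section explains why the policy had to be changed. It is not used in the proof of Theorem~\ref{thm:main}. Take $K=M=3$, $N=1$, and any reward distributions with
\[
\big(\mu_j(m,1)\big)_{j,m}=\frac1{20}\begin{pmatrix}6&2&1\\6&5&1\\6&1&5\end{pmatrix}.
\]
The unique optimum is $\ba^*=(1,2,3)$, with $J_1=0.8$, and the conditions of Section~\ref{sec:model} hold.

\begin{proposition}\label{prop:false}
Omit Step~4. On this instance, for every $\kappa>3$ and all sufficiently small $\epsilon$, we have $R(T)/T\to0.8$, whatever the values of $\delta,T_0,c_2,c_3$.
\end{proposition}

The mechanism is as follows. From $D$, two players become content on a common arm with probability of order $\epsilon^2$, while all three settle on $\ba^*$ with probability of order only $\epsilon^{2.2}$. The third player cannot dislodge such a pair, so it settles on its favorite free arm. This tilts every player's vote towards arm 1. The proof is in Appendix~\ref{app:example}.

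\section{Conclusion}
With one added step, the policy of \cite{mv} has regret $O(\log^{1+\delta}T)$, and this follows from counting excursions from the all-discontent state. The count uses the structure of collisions only in Lemma~\ref{lem:return}, where discontent players must be able to disturb a content one. The threshold $\epsilon_0$ depends on the instance, and we have not tried to optimize it.

\appendices

\section{Exploration Phase: Proof of Lemma~\ref{lem:explore}}\label{app:explore}
Hoeffding's inequality \cite{hoeffding} states that the average $\bar r$ of $s$ independent variables in $[0,1]$ with mean $\mu$ satisfies
\begin{equation}\label{eq:hoeffding}
P(|\bar r-\mu|\ge\gamma)\le2e^{-2\gamma^2s}.
\end{equation}
Each of the at most $KMN$ sampled estimates in epoch $\ell$ averages at least $T_0\sum_{i\le\ell}i^\delta\ge T_0\ell^{1+\delta}/2$ rewards. A union bound gives the first claim.

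Part (a) holds because all means are at most $1-4\gamma$ and $|U(\ba)-J(\ba)|\le K\gamma\le g/2$.

For (b) and (c), suppose first that $\mu_j(m,n)=0$. Then the rewards vanish almost surely, and so do the estimate and the sample mean. Otherwise $\mu_j(m,n)$ is at distance at least $4\gamma$ from $0$ and from every $\mu_j(m,n')$ with $n'\ne n$, which gives (b). A sample mean within $\gamma$ of $\mu_j(m,n)$ is then positive, is less than $2\gamma$ from $\hat\mu_j(m,n)$, and is more than $2\gamma$ from every other $\hat\mu_j(m,n')$. This gives (c). \hfill$\blacksquare$

\section{Counterexample: Proof of Proposition~\ref{prop:false}}\label{app:example}
Consider the ideal dynamics without Step~4 and with $\hat\mu=\mu$. The state $D$ can be reached from every state, so there is a unique stationary distribution $\pi$. We first find its limit as $\epsilon\to0$.

Let the \emph{trap} $Q(i,m)$ be the state in which $i$ is discontent and the other two players are content on arm $m$; the baseline of $i$ is irrelevant. Let $x(i,m)$ be the settled state with those two on $m$ and with $i$ on its best arm other than $m$. Let $X$ be the set of the nine states $x(i,m)$. Call $D$, the traps and the settled states \emph{landmarks}. A \emph{passage} is the sequence of active plays from one visit to a landmark to the next.

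Any other state has both moods present and at most one content player on each arm. The discontent players can then change a content player's utility by joining or leaving its arm. As in Lemma~\ref{lem:return}, the remaining length of a passage has a geometric tail, uniformly in small $\epsilon$. So the expected number of tosses left in a passage is bounded at every moment, and each is won with probability at most $\epsilon^{0.7}$. Toss the coins one at a time and apply this bound after each win. It follows that a passage has at least $r$ wins with probability $O(\epsilon^{0.7r})$, for $r=1,2,3$.

\emph{From $D$.} A passage to a settled state needs three wins. Passages with three or more wins, or with more than $\epsilon^{-0.1}$ plays, have total probability $o(\epsilon^2)$. Any other passage to a trap has exactly two wins, each of probability $\epsilon$, and its lost coins contribute a factor $1-O(\epsilon^{0.6})$ to its probability. Apart from this factor, its probability is invariant under relabeling of players and arms. Also, each trap is reached in a single play with probability at least $\epsilon^2/18$. Hence, with probability $1-o(1)$, the chain meets a trap before any settled state, and the law of that trap is uniform up to $o(1)$.

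\emph{From $Q(i,m)$.} Let $u$ be the utility of $i$ in $x(i,m)$. A play leads to $x(i,m)$ with probability $(1-o(1))\epsilon^{1-u}/3$. Every other exit needs an experiment or a win at lower utility, and has probability of smaller order. So the exit is to $x(i,m)$ with probability $1-o(1)$.

\emph{From a settled state.} With probability $1-o(1)$, the passage begins with a single, uniformly chosen experimenter and contains no win. It then ends in $D$ or in a trap. Starting from $x(i,m)$, it ends in $Q(i,m)$ if the experimenter is $i$. Otherwise it ends in $D$, because no two of the remaining content players share an arm.

Now record the settled state at each successive visit. As $\epsilon\to0$, this chain enters $X$ in one step with probability tending to one. On $X$, in the limit, it stays put with probability $1/3$ and is redrawn uniformly with probability $2/3$. Its stationary distribution thus tends to the uniform law on $X$. Every visit lasts $1/q\ge\epsilon^{-\kappa}/3$ plays on average. The mean time between visits is at most $\epsilon^{-3}=o(1/q)$, since every play ends in a settled state with probability at least $\epsilon^3$. So $\pi$ also tends to the uniform law on $X$.

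Each player belongs to the pair in six states of $X$, twice on each arm. It is alone in the other three, and in two of those it is on arm 1. Its stationary voting frequency therefore tends to $4/9$ for arm 1, and to at most $3/9$ for each other arm.

Fix $\epsilon$ so small that arm 1 has strictly the largest stationary voting frequency for every player. As $\ell\to\infty$, the estimates tend to $\mu$ in probability, and the probability of any decoding error in the phase tends to zero. The ideal chain has a fixed finite state space, and its transition matrix is continuous in the estimates near $\mu$. By the law of large numbers, its empirical distribution over the phase satisfies the balance equations for $\hat\mu=\mu$ up to an error that tends to zero in probability. It therefore tends to $\pi$.

The voting frequencies of epoch $\ell$ thus converge in mean to their stationary values, and so do their weighted averages over epochs $\lceil\ell/2\rceil,\dots,\ell$. With probability tending to one, the players exploit $(1,1,1)$ and earn nothing. Exploitation fills all but $o(T)$ of the first $T$ time units, so $R(T)/T\to J_1$. \hfill$\blacksquare$

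\end{document}
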